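# Learning to Recover Without an Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy cloned from demonstrations can drift into states it was never shown, and its regret can then grow quadratically with the horizon. The standard cure is to query the expert in those states. We show that a stable expert need not be queried at all. Suppose the expert belongs to a class $\Pi$, chooses among $A$ actions, and recovers from any state in $k$ steps. From one demonstration of length $n$ we construct a policy whose $T$-step regret is $O(k\log|\Pi|\,(T/n+A^k))$, for every horizon and every cost function. The policy uses no queries, simulator, resets or cost feedback. It detects when it is lost and learns to recover as it runs. No interactive algorithm improves the first term by more than a logarithmic factor, the exponential in the second term is necessary, and stationary policies learned from $n$ steps cannot achieve the bound. We extend the result to stochastic experts and to all classes of finite VC dimension.

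## 1 INTRODUCTION

Good demonstrators rarely get into trouble, so their demonstrations say little about how to get out of it (Pomerleau 1989). Ross and Bagnell (2010) showed that a classifier with error $\epsilon$ on the expert's states can have regret $\epsilon T^2$. They also showed that regret becomes linear in $T$ if the expert recovers quickly from disturbances and can be queried on the learner's own states. Their Forward Training and SMILe algorithms rest on this idea, as does DAgger (Ross 2011).

The sharpest known bounds keep the same division. With $n$ labeled states, behavior cloning has regret $O(T^2\log|\Pi|/n)$ (Foster 2024). With $n$ queries, a variant of DAgger has regret $O(uT\log|\Pi|/n)$, where $u$ bounds the damage from one wrong action (Li 2025). If only $u$ is bounded, non-interactive learners cannot avoid quadratic regret (Rajaraman 2021). All of these guarantees use training episodes as long as the task itself. Other methods replace queries by solving a planning or reinforcement learning problem before deployment. Their objectives include feature matching (Abbeel 2004), ensemble disagreement (Brantley 2020) and, for a rapidly mixing expert on a finite state space, membership in the demonstration (Ciosek 2022).

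We ask whether a learner can watch one demonstration and then run indefinitely, unaided, with the regret rate of an interactive algorithm. For stable experts it can. Consider the policies that fit the demonstration. Each of them rarely disagrees with the expert along the expert's usual trajectories, so persistent disagreement among them indicates that the learner is lost. A long stretch without such disagreement indicates that whatever the learner just tried has worked. This gives a reward for recovery that needs no expert, and stability ensures that one policy in the class earns it from every state.

Using disagreement as a cost is due to Brantley et al. (2020). Goldwasser et al. (2020) use it to abstain, and Goel et al. (2026) use it to stop a trajectory, with a cumulative Hellinger budget for stochastic policies. The latter rule is fitted to unlabeled expert trajectories from the test environment, and the policy does not resume after stopping. We also use multiplicative weights (Littlestone 1994), an update in the style of Exp4 (Auer 2002), and random action sequences that evaluate many policies at once (Kearns 1999). Our contribution is a stopping rule that remains valid on whatever states the learner reaches, and a proof that its signal suffices to learn recovery at a one-time cost.

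Section 2 defines stability and shows that stationary policies fail on long tasks. Section 3 builds the stopping rule. Section 4 gives the algorithm, the main theorem and its extensions, and Section 5 gives lower bounds. All proofs are in the Supplementary Material.

## 2 PRELIMINARIES

The system has countably many states, $A\ge2$ actions, and an unknown time-homogeneous transition kernel. Costs $C(s,a)\in[0,1]$ are never observed. We write $J_T(\pi)$ for the expected cost of the first $T$ steps of a policy $\pi$, which may depend on the history. Its regret is $R_T(\pi)=J_T(\pi)-J_T(\pi^*)$.

The expert $\pi^*$ belongs to a known class $\Pi$ of stationary policies. Unless stated otherwise, $\Pi$ is finite and its policies are deterministic. For a confidence parameter $\delta\in(0,1)$, let $d=\ln(2|\Pi|/\delta)$. The learner receives one trajectory of $n$ steps, started anywhere. This demonstration may be imperfect: it can come from any agent whose actions differ from those of $\pi^*$ on at most $\epsilon n$ steps, for a known $\epsilon\ge0$. The notation $O(\cdot)$ hides absolute constants only.

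**Definition 2.1.** *The expert is $k$-recovering if, for each initial state $s_0=s$, its trajectory has a possibly randomized stopping time $\sigma\le k$ such that the laws $\lambda_s$ of $s_\sigma$ satisfy $\mathrm{TV}(\lambda_s,\lambda_{s'})\le1/2$ for all $s,s'$.*

This is a variant of the forget time of a Markov chain (Lovász 1998). It covers the two favorable cases that Ross and Bagnell describe: an expert that mixes in $k$ steps, and one that reaches a fixed goal from anywhere in $k/2$ expected steps. We assume it throughout. Other policies may stay stuck forever.

Let $V_t(s)$ be the expert's expected $t$-step cost from $s$.

**Lemma 2.1.** *If the expert is $k$-recovering, then $|V_t(s)-V_t(s')|\le4k$ for all $C,t,s,s'$. Conversely, if these differences are at most $u$ for every $C$, the expert is $\lceil2u\rceil$-recovering.*

The assumption therefore says that the expert can recover whatever the unknown cost may be. It is stronger than the single-cost condition under which interactive algorithms are usually analyzed.

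### 2.1 STATIONARY POLICIES ON LONG TASKS

SMILe outputs a stationary policy so that it can be run for arbitrarily long. We first show that such policies can do badly once deployment outlasts training. An *$n$-step learner* controls the system, restarts it at will, observes $n$ states in total, and is told the expert's action at each.

**Theorem 2.1.** *For all $k,n\ge1$ there is a two-action class with $\ln|\Pi|=k\ln(100kn)$ with the following property. For every $n$-step learner that outputs a stationary, possibly stochastic, policy $\hat\pi$, there is an instance with a $k$-recovering expert on which, with probability at least $2/3$,*
$$\liminf_{T\to\infty}R_T(\hat\pi)/T\ \ge\ n^{-1/(k+1)}/30.$$

The instance contains a trap too rare to appear in training. A stationary policy can escape it only by randomizing everywhere. At $k=\lceil\log_2n\rceil$ this loses a constant per step.

## 3 DETECTING ERRORS WITHOUT THE EXPERT

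Call $h\in\Pi$ a *candidate* if it disagrees with the demonstration on at most $\epsilon n$ steps. The set $\Pi_0$ of candidates contains $\pi^*$. Fix any $g\in\Pi_0$ as the cloned policy, and put
$$\ell=\lceil16\epsilon n+32d\rceil,\qquad m=\lfloor n/(3\ell)\rfloor .$$
Roughly, $m$ is how long we can expect $g$ to act without error. If $m<k$ our regret bounds hold trivially, so assume $m\ge k$.

Call $h$ *faithful* if, from every initial state, $h$ agrees with the expert on steps $k,\dots,k+m-1$ of the expert's trajectory with probability at least $1/4$.

**Lemma 3.1.** *With probability at least $1-\delta$, every candidate is faithful.*

We want to execute $g$ and stop when it goes astray. Stopping whenever some candidate disagrees does not work, since this may happen at almost every state. Instead, candidates raise objections, and those that have objected often carry more weight. The weights persist from one run to the next.

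> **Input:** a probability vector $w$ on $\Pi_0$. Set $N_h=0$ for all $h\in\Pi_0$.
>
> For at most $m$ steps:
> 1. Observe $s$ and play $g(s)$.
> 2. Each $h$ with $h(s)\ne g(s)$ *objects*, unless it objected in the previous $k-1$ steps of this run. An objection adds 1 to $N_h$.
> 3. Stop if $\Phi=\sum_hw(h)(6/5)^{N_h}$ exceeds 24.
>
> Set $w(h)\leftarrow w(h)(6/5)^{N_h}/\Phi$. The run is *complete* if it lasted $m$ steps.

Algorithm 3.1: A monitored run.

**Lemma 3.2.** *If $w$ is initially uniform, then on any sequence of states, each candidate objects at most $19K+6\ln|\Pi_0|$ times during the first $K$ runs.*

The expert is a candidate, so the number of runs controls the errors of $g$, although the learner never sees them. The next lemma shows that the rule does not stop too readily.

**Lemma 3.3.** *Suppose every candidate is faithful. For any state and any $w$, if $\pi^*$ acts for $k$ steps and a monitored run follows, then the run is complete with probability at least $1/16$.*

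An expert who took over after each run would thus be needed only $O(1+T/m)$ times in expectation. It remains to replace that expert.

## 4 THE WATCH-AND-RETRY ALGORITHM

For a path $x=(s_0,a_0,\dots,s_{k-1},a_{k-1})$, let $h(x)$ be the product of the probabilities that policy $h$ assigns to the actions in $x$. Fix an exploration policy $\rho$ and a number $G$ such that $\pi^*(x)\le G\rho(x)$ for all $x$. Uniform actions give $G=A^k$, and following a uniformly drawn member of $\Pi$ gives $G=|\Pi|$. Prior knowledge of plausible maneuvers can give a smaller $G$.

> Initialize $v$ and $w$ to be uniform on $\Pi_0$. Repeat the following *round* forever.
> 1. Flip a fair coin. On heads, follow $\rho$ for $k$ steps and call the path $x$. On tails, draw $h\sim v$ and follow $h$ for $k$ steps.
> 2. Perform a monitored run, which updates $w$.
> 3. If the coin was heads and the run was complete, multiply each $v(h)$ by $1+\min\{1,\,h(x)/(G\rho(x))\}$ and normalize.

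Algorithm 4.1: Watch-and-Retry.

Exploration may recover only once in about $G$ rounds, so one might expect $G$ to multiply the regret. Consider, however, the unnormalized weights $v$. In expectation, the logarithm of the expert's weight gains at least order $1/G$ per round. The logarithm of the total weight gains at most order $1/G$ per *complete* round. The first cannot exceed the second, so after an initial delay a constant fraction of rounds must be complete.

**Lemma 4.1.** *Suppose every candidate is faithful. The number $K$ of rounds begun in the first $T$ steps satisfies $\mathbb EK\le47\,(T/m+1+G\ln|\Pi_0|)$.*

Each round and each objection by the expert adds $O(k)$ to the regret. This gives the main result.

**Theorem 4.1.** *With probability at least $1-\delta$ over the demonstration, the Watch-and-Retry policy $\hat\pi$ satisfies*
$$|R_T(\hat\pi)|=O\Big(k\big(\epsilon+\tfrac dn\big)T+kGd\Big)$$
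*simultaneously for every horizon, initial state and cost function.*

For $\epsilon=0$, the first term is the bound of Li and Zhang (2025) with $u$ of order $k$. They obtain it from $n$ rollouts of length $T$ with one query in each, whereas here it comes from $n$ passively observed steps. The second term does not depend on $T$. On the instances of Theorem 2.1 with $k=\lceil\log_2n\rceil$ and constant $\delta$, our regret is $O((T/n+n)\log^3n)$, while stationary policies lose at least $1/60$ per step.

**Unknown Recovery Time.** A demonstration need not reveal $k$. The learner can, however, count its own rounds and raise its guess when there are too many.

**Corollary 4.1.** *Without knowledge of $k$, Theorem 4.1 can be achieved with $kA^k(d+\ln n)$ in place of $kGd$.*

**Stochastic Experts.** Let $\Pi$ be a finite class of stochastic policies, and let the demonstration come from $\pi^*$ itself. Put
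$$D_s(h,h')=1-\sum_a\sqrt{h(a|s)h'(a|s)},\qquad\gamma=1/512,\qquad\ell=\lceil32d/\gamma\rceil ,$$
and again $m=\lfloor n/(3\ell)\rfloor$. Take $g$ to be the maximum likelihood policy. The candidates are those $h$ for which $D_s(h,g)$ sums to at most $d$ over the demonstration. During a run, each candidate keeps a tally of $D_s(h,g)$, starting from zero. When the tally exceeds $4\gamma$, the candidate objects, clears the tally, and ignores the next $k-1$ steps. The algorithm is otherwise unchanged.

**Theorem 4.2.** *Let $\beta=kd\,(T/n+G)$. With probability at least $1-\delta$, $|R_T(\hat\pi)|=O(\beta+\sqrt{\beta T})$ for every horizon, initial state and cost function. In particular, the long-run regret per step is $O(\sqrt{kd/n})$.*

**Infinite Classes.** We cannot simply replace an infinite class by a finite cover, because the states on which the cover must be accurate depend on the cover chosen. Forward Training removes this circularity. We apply it to successive rounds instead of time steps, and without labels.

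**Theorem 4.3.** *Let $A=2$ and $\epsilon=0$, and let $\Pi$ be deterministic with VC dimension $d_{\rm vc}\ge1$. There is a learner that uses only the demonstration, and whose deployment begins with a practice period of at most $B=\mathrm{poly}(n,2^k,d_{\rm vc},\ln(1/\delta))$ steps, with the following guarantee. With probability at least $1-\delta$ over the demonstration and the practice, its regret conditional on them satisfies*
$$|R_T(\hat\pi)|\le\tilde O(k\,d_{\rm vc}T/n)+O(B)$$
*for all $T$ and $C$. Here $\tilde O$ hides logarithms of $n$ and $1/\delta$.*

## 5 LOWER BOUNDS

Both bounds below allow history-dependent policies. The first shows that queries and a perfect model together improve our leading term by at most a logarithmic factor in the worst case.

**Theorem 5.1.** *Let $rk\le n$. There is a two-action class with $\ln|\Pi|\le r\ln(17n/r)$ such that the following holds for all large $T$. Every learner that knows the dynamics and queries the expert at $n$ adaptively chosen states has $\mathbb ER_T\ge krT/(140n)$ on some instance with a $k$-recovering expert.*

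The second shows that the exponential term cannot be removed.

**Theorem 5.2.** *Let $n\ge2rA^k$ be even. There is a class with $\ln|\Pi|\le rk\ln A$ such that every $n$-step learner has $\mathbb ER_n\ge r(A^k/20-k/2)$ on some instance with a $k$-recovering expert.*

At $T=n$ and $\epsilon=0$, the first term of Theorem 4.1 is only $O(kd)$. For large $A^k$ and constant $\delta$, the additive term $kA^kd$ is therefore tight up to a factor $O(k^2\ln A)$.

## 6 CONCLUSION

When the expert is stable, recovery can be learned without being demonstrated. One demonstration supports an unlimited deployment at the optimal interactive rate, up to a logarithmic factor, after a one-time cost that is exponential in the recovery time in the worst case.

The result has limits. It requires a recovering policy in the class, and the stability assumption excludes irreversible failures, which would make exploration during deployment unsafe. The algorithm also keeps a weight for every candidate, so it is not computationally efficient for large classes. Whether polynomially many calls to a classification oracle can give the same guarantee remains open.

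## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 2.1, and a regret decomposition

More generally, suppose a stationary policy satisfies Definition 2.1 with $1-\alpha$ in place of $1/2$. Its cost over steps $\sigma,\dots,\sigma+t-1$ differs from its cost over steps $0,\dots,t-1$ by at most $k$. Hence $|V_t(s)-\mathbb E_{\lambda_s}V_t|\le k$. The range $u=\sup V_t-\inf V_t$ then satisfies $u\le2k+(1-\alpha)u$, so
$$u\le2k/\alpha.\tag{1}$$
For the converse, let $k=\lceil2u\rceil$, let $\sigma$ be uniform on $\{0,\dots,k-1\}$, and let $C$ be the indicator of a set of states $S$. Then $\lambda_s(S)=V_k(s)/k$, which varies by at most $1/2$. ∎

Fix $T$ and $C$. Along the learner's trajectory define
$$Z_t=\sum_{i<t}C(s_i,a_i)+V_{T-t}(s_t),\qquad0\le t\le T.$$
Then $R_T=\mathbb E[Z_T-Z_0]$. The cost of $j$ steps lies in $[0,j]$, and so does $V_{T-t}(s_t)-V_{T-t-j}(s_t)$. Lemma 2.1 therefore gives
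$$|Z_{t+j}-Z_t|\le j+4k.\tag{2}$$

**Lemma A.1.** *Suppose some steps are marked, whether step $t$ is marked is determined before $a_t$ is chosen, and the marked steps before $T$ form a union of $M$ intervals of length at most $k$. Then the increments of $Z$ over marked steps sum to at most $5kM$ in absolute value. If the learner follows $\pi^*$ on all unmarked steps, then $|R_T|\le5k\,\mathbb EM$.*

*Proof.* The marked steps form at most $M$ maximal intervals, of total length at most $kM$. Apply (2) to each. On a step that follows $\pi^*$, the increment has conditional mean zero. ∎

### A.2 Proof of Theorem 2.1

Take $k$ groups of $b=100kn$ states. Draw a secret state $x_j$ uniformly from group $j$, independently for each $j$. The initial state is uniform.

At a non-secret state, action $a\in\{0,1\}$ costs $a$, and the next state is a fresh uniform draw. At $x_j$ both actions cost 1. Action 0 leads to $x_1$, and action 1 leads to $x_{j+1}$, or to a fresh draw if $j=k$.

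The expert plays 1 exactly at the secret states, so $|\Pi|=b^k$. It reaches a fresh draw within $k$ steps and is therefore $k$-recovering. Its long-run cost per step is at most $k/b=1/(100n)$.

Let $q(s)$ be the probability of action 1 under the policy that the learner outputs in a system with no secret states. Then $q$ is independent of the secrets. Using the same draws in both systems, the real output equals $q$ except with probability $n/b\le1/100$.

Let $\bar q$ be the average of $q$ and let $p=\prod_jq(x_j)$. The AM–GM inequality gives $\mathbb E[p\mid q]\le\bar q^{\,k}$. Hence $p\le4\bar q^{\,k}$ with probability at least $3/4$. Assume this event.

If $p=0$, the policy is eventually trapped and its long-run cost is 1. Otherwise, split time into cycles at the fresh draws, and let $e$ be the mean cost of a cycle. We have $e\ge\bar q$. A cycle that starts at $x_1$ lasts at least $1/p$ steps on average, so also $e\ge1/(kbp)$. With $y=n^{-1/(k+1)}$,
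$$e\ge\max\{\bar q,\ 1/(4kb\,\bar q^{\,k})\}\ge(400k^2n)^{-1/(k+1)}\ge y/20.$$
A cycle's length is at most one plus its cost. By the renewal–reward theorem, the long-run cost is at least $e/(1+e)\ge y/21$. Subtracting the expert's cost leaves at least $y/30$. This holds with probability above $2/3$ on average over the secrets, and hence for some fixed choice of them. ∎

### A.3 Proof of Lemma 3.1

We treat deterministic and stochastic classes together. Write $D_t(h)=D_{s_t}(h,\pi^*)$, and write $\mathbb P_s$ for the law of the expert's trajectory from $s$. Call $h$ faithful if
$$\mathbb P_s\Big(\sum_{t=k}^{k+m-1}D_t(h)\le\gamma\Big)\ge\frac14\quad\text{for all }s.$$
For deterministic policies $D$ is the 0–1 loss, so this definition and the tally rule reduce to those of Section 3. Since $\sqrt{D_s}$ is a metric on action distributions,
$$D_s(h,h')\le2D_s(h,h'')+2D_s(h'',h').\tag{3}$$

We first show that every unfaithful $h$ satisfies
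$$\mathbb P_s\Big(\sum_{t=0}^{3m-1}D_t(h)\le\gamma\Big)\le\frac34\quad\text{for all }s.\tag{4}$$
Let $p(s)=\mathbb P_s(\sum_{t<k+m}D_t(h)\le\gamma)$. Then $\mathbb E_{\lambda_s}p$ is the probability that the sum over $[\sigma,\sigma+k+m)$ is at most $\gamma$. This interval contains $[k,k+m)$, so $\mathbb E_{\lambda_s}p<1/4$ for some $s$. By Definition 2.1, $\mathbb E_{\lambda_s}p<3/4$ for every $s$. The interval lies inside $[0,3m)$, which proves (4).

Now cut $\ell$ consecutive segments of length $3m$ from the demonstration.

*Deterministic case.* Fix an unfaithful $h$. Call a segment clean if all its actions agree with both $h$ and $\pi^*$. A path consisting of the expert's actions is no more likely under the demonstrator than under the expert. By (4), each segment is therefore clean with conditional probability at most $3/4$.

By the Azuma–Hoeffding inequality, more than $\ell/8\ge2\epsilon n$ segments are unclean, except with probability $e^{-\ell/32}\le\delta/(2|\Pi|)$. A candidate has at most $2\epsilon n$ unclean segments. A union bound over $h$ finishes this case.

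*Stochastic case.* For each $h$, the running product of the factors $e^{D_t(h)}\sqrt{h(a_t|s_t)/\pi^*(a_t|s_t)}$ is a supermartingale, because $(1-D)e^D\le1$. Except with probability $\delta/2$, all these products end below $e^d$. Since $g$ has at least the expert's likelihood, $\sum_tD_t(g)\le d$. Thus $\pi^*$ is a candidate, and by (3) every candidate has $\sum_tD_t(h)\le4d$.

By (4) and Azuma–Hoeffding, except with probability $\delta/2$, every unfaithful $h$ has a sum above $\gamma$ on more than $\ell/8$ segments. Its total then exceeds $\gamma\ell/8\ge4d$, so it is not a candidate. ∎

### A.4 Proofs of Lemmas 3.2 and 3.3

One step multiplies $\Phi$ by at most $6/5$, so every run ends with $\Phi\le28.8$. A candidate with $N$ objections in $K$ runs has weight at least $|\Pi_0|^{-1}(6/5)^N28.8^{-K}$. This weight is at most 1, and taking logarithms proves Lemma 3.2. ∎

For Lemma 3.3, first let the expert act throughout, and compute objections on steps $k,\dots,k+m-1$ without stopping. Let $E$ be the event that $\sum D_t(g)\le\gamma$ over those steps. Since $g$ is faithful, $\mathbb P(E)\ge1/4$.

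Fix a candidate $h$. Let $E_j$ be the event that $h$ makes a $j$th objection, at a time $t_j$ with $\sum_{t=k}^{t_j}D_t(g)\le\gamma$. This event is determined by the states up to $t_j$. By (3), $E_{j+1}$ implies both $E_j$ and
$$\sum_{t=t_j+k}^{t_j+k+m-1}D_t(h)>\gamma .$$
Faithfulness and the strong Markov property at $t_j$ give $\mathbb P(E_{j+1})\le\frac34\mathbb P(E_j)$. Since $E\cap\{N_h\ge j\}\subseteq E_j$,
$$\mathbb E\big[\mathbf 1_E(6/5)^{N_h}\big]\le1+\sum_{j\ge1}\tfrac15\big(\tfrac65\big)^{j-1}\big(\tfrac34\big)^{j-1}=3.$$
Average over $h\sim w$ and apply Markov's inequality. The event $F$ that $E$ holds and the final $\Phi$ is at most 24 has probability at least $1/4-3/24=1/8$.

We now let $g$ act during the run instead of the expert. Let $g'$ follow $g$ while the cumulative sum of $D_t(g)$, including the current step, is at most $\gamma$, and follow $\pi^*$ afterwards. The event $F$ has the same probability under $g$ and $g'$.

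The per-step distances $D$ between $g'$ and $\pi^*$ sum to at most $\gamma$ on every path. By backward induction, if the remaining budget is $b$, the Hellinger affinity of the two remaining trajectory laws is at least $1-b$. The inductive step is $(1-D)(1-b+D)\ge1-b$ for $0\le D\le b$. The total variation distance between the laws is thus at most $\sqrt{2\gamma}=1/16$. So $F$ has probability at least $1/16$ under $g$, and on $F$ the run is complete. ∎

### A.5 Proofs of Lemma 4.1, Theorem 4.1 and Corollary 4.1

Let $\mathbb E_i$ denote expectation given the history at the start of round $i$, and let $v_i$ be the value of $v$ then. Let $Y_i$ indicate that the round's run is complete. Let $q_i(h)$ be the probability of completion if $h$ plays the first $k$ steps. Put $z_i(h)=\min\{1,h(x)/(G\rho(x))\}$ if the coin is heads and $Y_i=1$, and $z_i(h)=0$ otherwise.

Changing measure from $\rho$ to $h$ gives $\mathbb E_iz_i(h)\le q_i(h)/(2G)$, with equality for $h=\pi^*$. The tails case gives $\mathbb E_iY_i\ge\frac12\langle v_i,q_i\rangle$. Together with Lemma 3.3,
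$$\mathbb E_iz_i(\pi^*)\ge\frac1{32G},\qquad\mathbb E_i\langle v_i,z_i\rangle\le\frac{\mathbb E_iY_i}G.\tag{5}$$
We have $v_{K+1}(h)\le1$, and $z\ln2\le\ln(1+z)\le z$ on $[0,1]$. So for every candidate $h$ and every $K$,
$$\ln2\sum_{i\le K}z_i(h)\le\ln|\Pi_0|+\sum_{i\le K}\langle v_i,z_i\rangle.\tag{6}$$

Let $K\le T$ be the number of rounds begun in $T$ steps, and let the last one finish. The event $\{i\le K\}$ is known at the start of round $i$, and $\sum_{i\le K}Y_i\le T/m+1$. Taking expectations in (6) with $h=\pi^*$ gives
$$\frac{\ln2}{32G}\,\mathbb EK\le\ln|\Pi_0|+\frac{T/m+1}G.$$
This proves Lemma 4.1. ∎

For Theorem 4.1, mark the first $k$ steps of each round and the $k$ steps beginning at each objection of $\pi^*$. Objections depend only on states, so marks are determined before actions are chosen. By Lemmas 3.1, 3.2 and 4.1, the number $M$ of these intervals satisfies
$$\mathbb EM\le20\,\mathbb EK+6\ln|\Pi_0|=O(T/m+Gd).\tag{7}$$
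On an unmarked step the learner plays $g(s)=\pi^*(s)$. Apply Lemma A.1, using $1/m\le6\ell/n=O(\epsilon+d/n)$. If instead $m<k$, then $k\ell/n>1/3$, and the theorem follows from $|R_T|\le T$. ∎

For Corollary 4.1, note that $\Pi_0$, $g$ and $m$ do not depend on $k$. Try guesses $j=1,2,\dots$, each with fresh weights and uniform exploration. Abandon guess $j$ once its number of rounds exceeds $c\,(A^j(d+\ln n)+S)$, where $S$ counts its complete rounds and $c$ is a constant chosen below.

For adapted $X_i\in[0,1]$, both $\exp\sum(\frac12\mathbb E_iX_i-X_i)$ and $\exp\sum(X_i-2\mathbb E_iX_i)$ are supermartingales. Let $L=\ln(3n)$. By Ville's inequality, under guess $k$ and with probability at least $1-1/n$, the following hold for all partial sums:
$$\sum\mathbb E_iz_i(\pi^*)\le2\sum z_i(\pi^*)+2L,$$
$$\sum\langle v_i,z_i\rangle\le2\sum\mathbb E_i\langle v_i,z_i\rangle+L,\qquad\sum\mathbb E_iY_i\le2S+2L.$$
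With (5) and (6), they imply $K=O(A^k(d+\ln n)+S)$ at all times. For a large enough absolute constant $c$, guess $k$ is therefore abandoned with probability at most $1/n$.

Until that happens, mark intervals as above, with length $j$ under guess $j$. The abandonment rule and Lemma 3.2, summed over $j\le k$, give $M=O(T/m+A^k(d+\ln n))$. The argument of Lemma A.1 bounds the expected change of $Z$ up to that time. Any later change is at most $T$, and so contributes at most $T/n$. ∎

### A.6 Proof of Theorem 4.2

The case $m<k$ is again trivial. Otherwise mark steps as in Theorem 4.1. Equation (7) still holds, so $\bar M=\mathbb EM$ satisfies $k\bar M=O(\beta)$. Marked steps contribute at most $5k\bar M$ to the regret. In the rest of this proof, sums over $t$ range over unmarked steps. The tally rule gives $\sum_tD_t(g)\le4\gamma M\le M$.

Let $\Delta_t=Z_{t+1}-Z_t$, and let $f_t(a)$ be its mean given the history and $a_t=a$. Then $|f_t|\le5k$, and $f_t$ has mean zero under $\pi^*$. On an unmarked step the conditional mean of $\Delta_t$ is $b_t=\sum_a(g-\pi^*)(a|s_t)f_t(a)$. The identity
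$$g-\pi^*=2\sqrt g\,(\sqrt g-\sqrt{\pi^*})-(\sqrt g-\sqrt{\pi^*})^2$$
and the Cauchy–Schwarz inequality give $|b_t|\le\sqrt{8D_t(g)\,\mathbb E_{a\sim g}f_t(a)^2}+10kD_t(g)$.

Put $U=\mathbb E\sum_t|b_t|$ and $W=\mathbb E\sum_t\Delta_t^2$. By Jensen's inequality and Cauchy–Schwarz,
$$U\le\sqrt{8\bar MW}+10k\bar M.\tag{8}$$

To bound $W$, cut the maximal unmarked intervals at multiples of $k$. This leaves at most $T/k+2M$ pieces, each of length at most $k$. Within a piece, let $X_t$ be the change in $Z$ since the piece began, so that $|X_t|\le5k$ by (2). Summing $\Delta_t^2=(X_t+\Delta_t)^2-X_t^2-2X_t\Delta_t$ over all pieces and taking expectations gives
$$W\le25kT+50k^2\bar M+10kU.$$
Substitute this into (8) and use $\sqrt{80k\bar MU}\le U/2+40k\bar M$. We obtain $U=O(\sqrt{k\bar MT}+k\bar M)$. Finally, $|R_T|\le U+5k\bar M$. ∎

### A.7 Proof of Theorem 4.3

We use the following bound (Blumer 1989). For a family of events with growth function $\Gamma$, the probability that $N\ge8/\eta$ independent samples all miss some event of probability at least $\eta$ is at most $2\Gamma(2N)2^{-\eta N/2}$. For the events "$h$ disagrees with $\pi^*$ somewhere on a sequence of $j$ states", Sauer's lemma gives $\Gamma(2N)\le(2Nj+1)^{d_{\rm vc}}$. We may assume $d_{\rm vc}\le n$.

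*Scrambling.* Suppose a stationary policy's cost-to-go has range at most an integer $u$ for every cost. Run it for a number of steps equal to the sum of $r$ independent uniform draws from $\{0,\dots,2u-1\}$. By the converse in A.1, each draw contracts total variation by a factor $1/2$. From every initial state, the final state is then within $2^{-r}$ of one fixed law. We call this a *scramble*.

For the expert we can take $u=4k$. For the uniform policy, apply the expert's stopping rule, but stop just after the first action that differs from the expert's. The stopped law dominates $2^{-k}\lambda_s$. Thus (1) applies with $\alpha=2^{-k-1}$ and gives $u=4k2^k$.

*Candidates.* Let $\Pi_0$ be the policies consistent with the demonstration, and fix $g\in\Pi_0$. Put
$$\ell=\big\lceil8\log_2\big(8(2n+1)^{d_{\rm vc}}/\delta\big)\big\rceil,\qquad m=\lfloor n/(4\ell)\rfloor,\qquad r_0=\lceil\log_2(4\ell/\delta)\rceil.$$
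If $m<8kr_0$, the theorem is trivial. Otherwise the demonstration contains $\ell$ segments of length $3m$, each preceded by an expert scramble with parameter $r_0$. Their joint law is within $\delta/4$ of that of independent, identically distributed segments. By (4) and the cited bound with $\eta=1/4$, all candidates are faithful except with probability $\delta/2$. Assume that they are.

*Cycles.* Let $K=8k2^kr$, with $r$ chosen below. A *cycle* consists of a uniform scramble, which takes at most $K$ steps, followed by $K$ rounds. Round $i$ draws a pair $(v,w)$ from a fixed distribution, called *rule* $i$, and acts as in Algorithm 4.1 with uniform exploration and $G=2^k$.

The practice period trains these rules in order. Suppose for now that every scramble ends exactly in its fixed law. Once rules $1,\dots,i-1$ are fixed, round $i$ starts from a fixed law $\nu_i$. Partial cycles provide independent draws from $\nu_i$. Rule $i$ is trained in two stages.

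1. From each of $N$ draws, perform a *probe*: $k$ uniform actions, then $m$ steps of $g$. Let $\Pi_i\subseteq\Pi_0$ contain one representative of each labeling of the probed states by $\Pi_0$. Then $\ln|\Pi_i|\le d_{\rm vc}\ln(2Nm+1)$.
2. Perform $N$ rounds of Algorithm 4.1 with candidates $\Pi_i$ and the same $g$, each from a fresh draw. Rule $i$ is uniform over the $N$ pairs $(v,w)$ used.

Let $h^\circ\in\Pi_i$ represent $\pi^*$, let $\eta=2^{-k}/(32m)$, and let $\delta'=\delta/(16K)$. Take $N$ to be a sufficiently large polynomial in $m$, $2^k$, $d_{\rm vc}$ and $\ln(1/\delta')$.

Except with probability $\delta'$, the cited bound shows that $h^\circ$ and $\pi^*$ disagree on a fresh probe with probability at most $\eta$. Any round from $\nu_i$, extended to $k+m$ steps, has density at most $2^k$ with respect to a probe. The two policies therefore disagree during it with probability at most $1/(32m)$.

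By Lemma 3.2, $h^\circ$ objects at most $20N$ times in stage 2. A round contains at most $m$ of its objections. By Azuma–Hoeffding, its expected number of objections under rule $i$ is at most 21, except with probability $\delta'$. For $\pi^*$ the number is then at most 22.

By Lemma 3.3, playing $h^\circ$ for the first $k$ steps from $\nu_i$ gives a complete run with probability at least $1/32$, for every $w$. Let $p$ be the completion probability under rule $i$. Apply (6) to stage 2 with $h=h^\circ$, conditioning before each fresh draw. The conditional means of the $z_j(h^\circ)$ sum to at least $N/(64G)$, and those of the $\langle v_j,z_j\rangle$ sum to at most $Np/G$. Two applications of Azuma–Hoeffding give, except with probability $2\delta'$,
$$p\ge\frac{\ln2}{64}-\frac GN\Big(\ln|\Pi_i|+2\sqrt{N\ln(1/\delta')}\Big)\ge\frac1{100}.$$

All $K$ rules thus have both properties except with probability $\delta/4$. Practice uses $2NK$ scrambles. Choose $r$ so that $2^{-r}\le\min\{\delta/(8NK),\,1/(200m)\}$. Since $N$ and $K$ grow only polynomially in $r$, some $r=O(k+\ln(n/\delta))$ suffices. Using real scrambles then adds at most $\delta/4$ to the failure probability. Practice takes at most $B=2NK\Lambda$ steps, where $\Lambda=K(1+k+m)$ bounds the length of a cycle.

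*After practice.* Repeat cycles forever. Mark each scrambling step, and mark rounds and objections as before. Given the past, a cycle has at most $24K+2^{-r}Km\le25K$ marked intervals in expectation. Its expected length is at least $Km(1/100-2^{-r})\ge Km/200$.

The cycles begun by time $T$ have total length at most $T+\Lambda$. Hence $\mathbb EM\le5000(T+\Lambda)/m$. Lemma A.1, with (2) for the practice period, gives $|R_T|=O(kT/m+B)$. ∎

### A.8 Proof of Theorem 5.1

Take $r$ groups of $b=\lceil16n/r\rceil$ decision states. Each group has one special state, chosen uniformly and independently. The initial state is a uniform decision state.

Action 0 costs $1/2$ and leads to a fresh uniform decision state. Action 1 starts a detour, specific to the current state, that takes $k$ steps in all before the next fresh draw. Each of these steps costs 0 if the state was special and 1 otherwise. The expert plays 1 exactly at the special states. It is $k$-recovering, and $|\Pi|=b^r$.

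Measure savings relative to a cost of $1/2$ per step. Since $b\ge k$, the expert's long-run saving per step is
$$\frac{k/(2b)}{1+(k-1)/b}\ge\frac k{4b}.$$

Call a group *closed* if its special state has been queried or at least $b/2$ of its states have been queried, and *open* otherwise. A query in an open group finds the special state with probability at most $2/b$. The expected number of closed groups is thus at most $2n/b+2n/b\le r/4$.

The dynamics do not depend on the special states, so deployment reveals nothing about them. A state in an open group is special with conditional probability at most $2/b\le1/2$, so a detour there saves nothing in expectation. The special state of a closed group is visited at most $T/(rb)$ times in expectation, and each visit saves at most $k/2$. The learner's expected saving is therefore at most $kT/(8b)$.

Its regret, averaged over instances, is at least $(1-o(1))kT/(8b)$, and $b\le17n/r$. ∎

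### A.9 Proof of Theorem 5.2

The system starts in a home state of cost 0. From home it enters each of $r$ traps with probability $1/(2n)$, and otherwise stays home. Trap $i$ has an independent uniform key consisting of $k$ actions. Each step in a trap costs 1, and the system returns home when the last $k$ actions of the visit spell the key. The state records $i$ and up to $k-1$ most recent actions of the visit.

The expert extends the longest suffix of this record that is a prefix of the key, and plays a fixed action at home. It reaches home within $k$ steps, so it is $k$-recovering. There are at most $A^{kr}$ such experts, and each has expected cost at most $kr/2$ over $n$ steps.

Draw the outcomes of the deployment's successive home steps in advance. Let the learner act uniformly after time $n$, so that every visit ends. Let $I$ be the set of traps that were unseen in training and appear among the first $n/2$ outcomes. Each trap lies in $I$ with probability at least $\frac12(1-e^{-1/4})\ge\frac1{10}$.

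For $i\in I$, let $L_i$ be the length of the first visit to trap $i$, truncated at $A^k$. When this visit begins, the key is still uniform given the history, and each step tests at most one key. Hence the conditional mean of $L_i$ is at least $A^k/2$.

If more than $n/2$ of the first $n$ steps are at home, all these visits end within the horizon. Otherwise the cost is at least $n/2\ge rA^k$. In both cases the cost is at least $\sum_{i\in I}L_i$, whose mean is at least $rA^k/20$. Subtracting the expert's cost and fixing a worst choice of keys completes the proof. ∎
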